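# Randomly Preconditioned Midpoint Sampling for Non-Smooth Bayesian Imaging: Entropy Contraction and Cold-Start Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider potentials that are a convex quadratic plus a sum of absolute values of affine functions. The implicit midpoint sampler becomes exact for such targets when its preconditioner is redrawn at each step from a Gaussian scale mixture. At step size two it is the classical Bayesian lasso Gibbs sampler. When the quadratic is positive definite, we prove that this sampler contracts relative entropy at rate $c/(\kappa\log(ed))$ in dimension $d$, for every analysis operator and all data. Here $\kappa$ compares the quadratic with a data-independent Lewis-type matrix. The rate is optimal in the worst case up to logarithms.

We then remove strong convexity for two imaging models with uniformly bounded data and a fixed anisotropic total-variation weight. For deblurring large periodic $n\times n$ images, with a fixed noise level and a fixed finitely supported kernel of non-zero sum, $O(\log^4(n/\varepsilon))$ linear solves from the zero image give an $\varepsilon$-accurate sample of the unsmoothed posterior. For inpainting on connected graphs of bounded degree, $O(\log^3(d/\varepsilon))$ solves suffice, uniformly in the non-empty mask and the noise level. These two results use two functional inequalities from 2026 preprints. The entropy contraction theorem does not.

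## 1 Introduction

A total-variation (TV) posterior is difficult to sample for three reasons. It has one coordinate per pixel, its potential has kinks, and the forward operator nearly or exactly annihilates some frequencies. Wang and Lu [WL26] address these difficulties with P-IMLA, a preconditioned implicit midpoint scheme that is exact on Gaussians. For TV, their accelerated rate is a rate of convergence to a smoothed and discretised law. It requires a strongly convex data term, and their accuracy bound requires smaller steps. They leave position-dependent preconditioning open.

The underlying question is whether the posterior itself can be reached from a cold start in a number of solves that is essentially independent of the image size. We answer it for a chain that [WL26] use only as a small-image reference, without a mixing analysis.

**A random preconditioner.** For a standard normal $G$,
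$$e^{-|z|}=\mathbb E\,e^{-z^2/(2G^2)}.\tag{1}$$
Each absolute value is therefore a quadratic with a random weight. Given the weights, the target is Gaussian and a midpoint step has no bias. The difficulty moves to mixing. The weights are heavy-tailed and depend on the state, and a large weight almost freezes a direction. We show that the weights can be simulated from Gaussian observations whose precisions do *not* depend on the state. We then bound the information in those observations.

**Contributions.**

1. **Entropy contraction (Theorem 1).** For every analysis operator, one step removes a fraction of the relative entropy governed by a log-Sobolev constant in an explicit metric, with a loss of one factor $\log(ed)$. For a positive definite quadratic, this gives cold-start mixing in $\widetilde O(\kappa)$ steps for all data. Proposition 2 shows that the linear dependence on $\kappa$ is necessary.
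2. **A substitute for strong convexity (Theorem 3).** A bound on the posterior mean and a non-degeneracy condition on the Lewis weights give a dimension-free log-Sobolev inequality on boxes.
3. **Polylogarithmic mixing for ill-posed imaging (Theorems 4 and 5).** With bounded data and fixed model parameters, two-dimensional TV deblurring mixes in $O(\log^4(n/\varepsilon))$ steps for large $n$. The kernel must have finite support and non-zero sum, and the blur operator may be singular. TV inpainting on connected graphs of bounded degree mixes in $O(\log^3(d/\varepsilon))$ steps. Neither result needs a ridge term, a warm start or a random model for the data.

Items 2 and 3 use the results of [BKL26] and [Ope26] stated in §2.3.

**Related work.** Implicit midpoint sampling was introduced in [KDA+24], and [DHK+26] adds a Metropolis correction. The scale-mixture sampler is due to Park and Casella [PC08]. Geometric ergodicity is known for the lasso [KH13] and the fused lasso [Vat17]. The quantitative bounds of Lee and Zhang [LZ24] and of Cui and Qin [CQ25] use conductance and are polynomial in the dimension. They also cover an unknown noise variance or non-Gaussian likelihoods, which we do not treat in general.

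Entropy contraction for coordinate Gibbs samplers is proved in [ALZ24]. For composite targets, Liu and Chewi [LC26] obtain dimension dependence $\widetilde O(\sqrt d)$, given a restricted Gaussian oracle for the non-smooth part. Black-box first-order sampling needs more than polylogarithmically many queries even for well-conditioned smooth targets [ZS26]. Our bounds exploit the explicit form of the potential.

Our proofs borrow the Lewis position [Lew78], entropy conservation along a localisation [CE22], and randomised Kaczmarz projections [SV09]. They also use Bochner's formula with an averaged gradient, as in [Kla23], and exponentially weighted estimates of Combes–Thomas type [CT73].

## 2 Background

### 2.1 Problem setup

**Assumption 1.** The target is $\pi\propto e^{-U}$ on $\mathbb R^d$, where $e^{-U}$ is integrable and
$$U=f+g,\qquad f(x)=\tfrac12x^\top Hx-h^\top x,\qquad g(x)=\sum_{e=1}^k|z_e(x)|,\qquad z_e(x)=a_e^\top x-c_e,$$
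with $H\succeq0$ and $a_e\ne0$.

Integrability implies $H+\sum_ea_ea_e^\top\succ0$. Anisotropic TV with weight $\rho$ has $z_e(x)=\rho(x_i-x_j)$ for each edge $e=ij$ of a graph.

We write $\pi_K=\pi(\cdot\mid K)$ and $\Lambda=\log(ed)$, and $m^\nu$ for the mean of $\nu$. Total variation distance is $d_{\rm TV}$. Constants $c,C$ are universal unless stated otherwise.

### 2.2 The Lewis preconditioner

Fix a matrix $M\succ0$ satisfying
$$M=H+\sum_e\frac{a_ea_e^\top}{\sigma_e},\qquad \sigma_e=\|a_e\|_{M^{-1}}.\tag{2}$$
Such a matrix exists. The function $\frac12\operatorname{tr}(HS)+\sum_e(a_e^\top Sa_e)^{1/2}-\frac12\log\det S$ is coercive on $\{S\succ0\}$, and (2) is its stationarity condition at $S=M^{-1}$.

The *Lewis weights* $\sigma_e$ satisfy $\sigma_e\le1$ and $\sum_e\sigma_e\le d$. The matrix $M$ does not depend on $h$ or the $c_e$, and it is used only in the analysis. When $H\succ0$, put
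$$\kappa=\lambda_{\max}(H^{-1}M)\ge1.$$

Consider TV on a graph of maximal degree $\Delta$. If $i$ is an endpoint of $e$, Cauchy–Schwarz gives $\rho\le\sigma_e\sqrt{M_{ii}}$. Then (2) gives $M_{ii}\le H_{ii}+\Delta\rho\sqrt{M_{ii}}$, and hence
$$\sigma_e^{-1}\le\Delta+\sqrt{H_{ii}}/\rho.\tag{3}$$
In particular, $mI\preceq H\preceq LI$ with $m>0$ implies $\kappa\le1+2\Delta\rho(\sqrt L+\Delta\rho)/m$, whatever the size of the graph.

### 2.3 Results used from the literature

Let $C^M_{\rm LS}(\nu)$ be the least $C$ such that $\operatorname{Ent}_\nu\varphi^2\le2C\,\mathbb E_\nu\|\nabla\varphi\|_{M^{-1}}^2$ for all smooth compactly supported $\varphi$. For an observation $Y$ of $x$, write $\nu^Y$ for its law when $x\sim\nu$, and $m^\nu(Y)$ for the mean of $\nu(\cdot\mid Y)$. The chain rule is
$$\mathrm{KL}(\mu\|\nu)=\mathrm{KL}(\mu^Y\|\nu^Y)+\mathcal R(\mu,\nu;Y),\qquad \mathcal R(\mu,\nu;Y):=\mathbb E_\mu\mathrm{KL}\big(\mu(\cdot\mid Y)\,\|\,\nu(\cdot\mid Y)\big).$$
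Let $Y_t=tx+\sqrt t\,\xi$, with $\xi\sim\mathcal N(0,I)$ independent of $x$.

- **(F1)** [CCSW22, forward step in the proof of Theorem 3]. $\mathcal R(\mu,\nu;Y_t)\ge\mathrm{KL}(\mu\|\nu)/(1+tC^I_{\rm LS}(\nu))$.
- **(F2)** [Ver10]. If $\mu,\nu$ have finite second moments, then $\mathrm{KL}(\mu\|\nu)=\frac12\int_0^\infty\mathbb E_\mu|m^\mu(Y_t)-m^\nu(Y_t)|^2\,dt$.

The next two results come from recent preprints and are used only in Theorems 3–5. In both, $\nu$ has a log-concave density on $\mathbb R^d$.

- **(F3)** The Kannan–Lovász–Simonovits inequality [BKL26, Theorem 1.1]; see also [BK26]. The Poincaré constant of $\nu$ is at most $\Psi\|\operatorname{Cov}\nu\|_{\rm op}$, with $\Psi$ universal.
- **(F4)** [Ope26]. If $\mathbb E_\nu\exp(\langle\theta,x-m^\nu\rangle^2/s^2)\le2$ for every unit vector $\theta$, then $C^I_{\rm LS}(\nu)\le Cs^2$.

## 3 The Randomly Preconditioned Algorithm

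By (1), $\pi$ is the $x$-marginal of a joint law on $(x,w)$. Given $x$, the weights $w_e$ are independent with densities $p(\cdot\mid z_e(x))$, where
$$p(w\mid z)=e^{|z|-wz^2/2}\,(2\pi w^3)^{-1/2}e^{-1/(2w)},\qquad w>0.\tag{4}$$
This is the inverse Gaussian law of the time at which Brownian motion with drift $|z|$ first reaches $1$. Its Laplace transform is $s\mapsto\exp(|z|-\sqrt{z^2+2s})$, and $\mathbb E[1/w]=1+|z|$. Given $w$, the law of $x$ is $\mathcal N(m_w,H_w^{-1})$, with
$$H_w=H+\sum_ew_ea_ea_e^\top,\qquad m_w=H_w^{-1}\Big(h+\sum_ew_ec_ea_e\Big).$$

**Algorithm 1 (the kernel $P_\delta$).** From the state $x$:

1. Draw independent weights $w_e\sim p(\cdot\mid z_e(x))$.
2. With $r=(2-\delta)/(2+\delta)$ and $\xi\sim\mathcal N(0,I)$, return
$$x'=m_w+r(x-m_w)+\sqrt{1-r^2}\,H_w^{-1/2}\xi.$$

Step 2 is the P-IMLA step of size $\delta$ for the conditional Gaussian, with preconditioner $H_w$. Its Gaussian exactness makes $\pi$ invariant for every $\delta>0$.

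We write $P=P_2$, which is the Gibbs sampler. One step of $P$ is one linear solve in $H_w$ with a randomly perturbed right-hand side. All solves are assumed exact.

## 4 The Theory of the Sampler

Assumption 1 holds throughout, and $\varepsilon\in(0,\frac12)$. The proofs are in Appendix A.

### 4.1 Entropy contraction for every analysis operator

**Theorem 1 (Entropy contraction).** Let $K$ be convex with $\pi(K)>0$, and let $\mu(K)=1$ and $\mathrm{KL}(\mu\|\pi)<\infty$. For every $\delta>0$,
$$\mathrm{KL}(\mu P_\delta\|\pi)\le\mathrm{KL}(\mu\|\pi)-\frac{c\,(1-r^2)}{1+\Lambda\,C^M_{\rm LS}(\pi_K)}\,\mathrm{KL}(\mu\|\pi_K).\tag{5}$$
If $H\succ0$, then for every $\mu$,
$$\mathrm{KL}(\mu P\|\pi)\le\Big(1-\frac{c}{\kappa\Lambda}\Big)\mathrm{KL}(\mu\|\pi).\tag{6}$$
In that case, from any point $x_0$, we have $d_{\rm TV}(P^N(x_0,\cdot),\pi)\le\varepsilon$ whenever
$$N\ge C\kappa\Lambda\log\frac{U(x_0)-\min U+d\log(2\kappa d/\varepsilon)}{\varepsilon}.$$

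**Proposition 2 (Sharpness).** For every large $d$ there is a target with $g=\|\cdot\|_1$ and $d\le\kappa\le3d$ for which the spectral gap of $P$ is at most $C\sqrt{\log d}/\kappa$. The same upper bound holds for its entropy contraction rate.

### 4.2 Removing strong convexity

When $H$ is singular, $\pi$ has exponential tails in some directions and satisfies no log-Sobolev inequality. We apply (5) on the boxes
$$K_B=\{x:\max_e|z_e(x)|\le B\}.$$

**Theorem 3 (Log-Sobolev inequality on boxes).** Let $R\ge1$ and $0<\sigma_0\le1$, and suppose that
$$\max_e|z_e(m^\pi)|\le R,\qquad\sum_{e:\,\sigma_e<\sigma_0}\frac{a_ea_e^\top}{\sigma_e}\preceq4H.\tag{7}$$
Put $\Gamma=\exp(CR^2/\sigma_0^2)$. Then $\operatorname{Cov}\pi\preceq\Gamma M^{-1}$. Moreover, $C^M_{\rm LS}(\pi_{K_B})\le\Gamma B$ for every $B\ge R$ with $\pi(K_B)\ge\frac12$.

*Remark.* The box has to grow with the image size, so it matters that $B$ enters linearly. The exponential dependence on $R^2$ cannot be removed in this generality. The example of Proposition 2 has $\sigma_0=\frac12$, $R=O(\sqrt{\log d})$, and a variance of order at least $d$ in the $M$-metric.

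### 4.3 Cold-start mixing for deblurring and inpainting

Let $D$ be the periodic forward-difference operator on $(\mathbb Z/n\mathbb Z)^2$.

**Theorem 4 (Deblurring).** Fix a finitely supported kernel on $\mathbb Z^2$ with non-zero sum, and numbers $\varsigma,\rho,y_*>0$. There are $C_*$ and $n_*$, depending only on these choices, with the following property. Let $n\ge n_*$, let $A$ be periodic convolution with the kernel, and let
$$\pi(x)\propto\exp\Big(-\frac{|Ax-y|^2}{2\varsigma^2}-\frac\eta2|x|^2-\rho\|Dx\|_1\Big),\qquad\|y\|_\infty\le y_*,\quad0\le\eta\le1.$$
Then $d_{\rm TV}(P^N(0,\cdot),\pi)\le\varepsilon$ for all $N\ge C_*\log^4(n/\varepsilon)$.

This is the form of the unsmoothed benchmark posterior in [WL26], where $\eta=10^{-3}$. Our bound is uniform in $\eta$ and includes $\eta=0$, where the condition number of $f$ may be infinite.

**Theorem 5 (Inpainting).** Take a connected graph with $d\ge2$ vertices and maximal degree $\Delta$. Let $q_i\ge0$ be not all zero, let $y\in[0,y_*]^d$, and let
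$$\pi(x)\propto\exp\Big(-\frac12\sum_iq_i(x_i-y_i)^2-\rho\sum_{ij\text{ an edge}}|x_i-x_j|\Big).$$
Then $d_{\rm TV}(P^N(y,\cdot),\pi)\le\varepsilon$ for all $N\ge C_*\log^3(d/\varepsilon)$, where $C_*$ depends only on $\Delta$ and $\rho y_*$.

The values $y_i$ at unobserved vertices only specify the starting point. The holes may be arbitrarily large, and a single observed vertex is enough.

*Remark (the linear systems).* In Theorem 5, $H_w$ is symmetric and diagonally dominant. In Theorem 4, on the high-probability event used in the proof, $H_w$ is spectrally within a factor $O(\log^2(n/\varepsilon))$ of the diagonally dominant matrix $I+\rho^2D^\top\operatorname{diag}(w)D$. Nearly linear-time solvers [ST14] therefore apply to both systems.

## 5 Conclusion

Redrawing the preconditioner extends the Gaussian exactness of the midpoint step to $\ell_1$-composite targets. The rate of the resulting chain is controlled in the Lewis metric (2). For the two imaging models above, polylogarithmically many steps reach the unsmoothed posterior without any strong convexity.

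**Limitations.** The constants $C_*$ produced by the proof are very large, so Theorems 4 and 5 describe scaling with image size and do not predict iteration counts. The kernel is fixed in pixel units, and the proof of Theorem 4 uses the dimension two. The data bound must not grow with the image size, which excludes unclipped Gaussian noise as $n\to\infty$. Theorem 1 has none of these restrictions. We do not treat isotropic TV or inexact solves, and we report no experiments.

## Appendix A: Full Proofs from Section 4

**Conventions.** The chain, the weights $\sigma_e$ and the number $\kappa$ are unchanged by invertible linear changes of variable. In the coordinates in use, put
$$\theta_e=a_e/|a_e|,\qquad J=\sum_e|a_e|\,\theta_e\theta_e^\top,\qquad\square_vF(x)=F(x+v)+F(x-v)-2F(x).$$
When $M=I$, we have $|a_e|=\sigma_e$ and $H+J=I$.

To *mollify* $g$ is to replace $|\cdot|$ by $\psi=|\cdot|*\varrho$, where $\varrho$ is a smooth probability density supported near $0$. Then $\psi''=2\varrho$, and the potential changes by a uniformly small amount.

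### A.1 Three lemmas

**Lemma 6 (Averaged effect of the kinks).** Suppose $H\preceq I$ and $J\preceq\alpha I$, with $\alpha\le1$.

(a) For all $v$, $\log\mathbb E_\pi e^{\square_vg}\le4\alpha|v|^2$. The same holds for the mollified model.

(b) If $H=I$, then $|\mathbb E_\nu\nabla g-\mathbb E_\pi\nabla g|^2\le32\alpha\,\mathrm{KL}(\nu\|\pi)$ for all $\nu\ll\pi$.

*Proof.* (a) By uniform convergence it suffices to treat the mollified model. For $s\in[0,1]$, let $\pi_s$ have potential $U_s=U-s\square_vg$, which is a bounded perturbation of $U$. Since $\psi''\ge0$,
$$\nabla^2U_s\preceq I+3\sum_e\psi''(z_e)\,a_ea_e^\top.$$
Let $\mathcal I=\mathbb E_{\pi_s}\nabla U_s\nabla U_s^\top=\mathbb E_{\pi_s}\nabla^2U_s$. The density $p_e$ of $z_e$ under $\pi_s$ satisfies
$$\sup p_e\le\frac12\int|p_e'|\le\frac{\mathbb E_{\pi_s}|\theta_e\cdot\nabla U_s|}{2|a_e|}\le\frac{\|\mathcal I\|^{1/2}}{2|a_e|}.$$
As $\int\psi''=2$, this gives $\mathcal I\preceq I+3\|\mathcal I\|^{1/2}J$. Hence $\|\mathcal I\|^{1/2}\le4$ and $p_e\le2/|a_e|$.

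For real $b$, the function $\square_b\psi$ is non-negative and has integral $2b^2$. Therefore
$$\frac d{ds}\log\mathbb E_\pi e^{s\square_vg}=\mathbb E_{\pi_s}\square_vg\le4v^\top Jv.$$
Integrating over $s\in[0,1]$ proves (a).

(b) Translate the integral, and then use $1$-strong log-concavity and $\mathbb E_\pi\nabla U=0$:
$$\mathbb E_\pi e^{g(x)-g(x-v)}=e^{-|v|^2/2}\,\mathbb E_\pi e^{-v\cdot\nabla f}\le e^{-v\cdot\mathbb E_\pi\nabla f}=e^{v\cdot\mathbb E_\pi\nabla g}.$$
Convexity gives $v\cdot\nabla g(x)\le g(x)-g(x-v)+\square_vg(x)$. Take $v=2u$. Then Cauchy–Schwarz and (a) give
$$\log\mathbb E_\pi e^{u\cdot(\nabla g-\mathbb E_\pi\nabla g)}\le8\alpha|u|^2.$$
The variational formula for relative entropy, optimised over $u$, proves (b). ∎

We next define an observation $S$ of $x$. For each $e$, take a Poisson process $(u_{ej})_j$ on $(0,\infty)$ with intensity $\sqrt2\,\mathsf n(du)$, where $\mathsf n(du)=(2\pi u^3)^{-1/2}du$. These processes are independent of each other and of $x$. At each point, independently observe
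$$\zeta_{ej}\sim\mathcal N\big(z_e(x),\,(2u_{ej})^{-1}\big).$$
Let $S$ consist of all the points and all the observations.

The sums $\sum_ju_{ej}$ are almost surely finite. Given the points, the likelihood of $S$ is proportional to $\exp(\mathsf b\cdot x-\frac12x^\top\Omega x)$, where
$$\Omega=\sum_{e,j}2u_{ej}\,a_ea_e^\top,\qquad\mathsf b=\sum_{e,j}2u_{ej}(\zeta_{ej}+c_e)a_e\sim\mathcal N(\Omega x,\Omega).\tag{8}$$

**Lemma 7 (State-independent precisions).** The weights $w$ can be generated from $S$ without access to $x$.

*Proof.* Keep each point $u_{ej}$ independently with probability $\exp(-u_{ej}\zeta_{ej}^2)$. Averaged over $\zeta_{ej}$, this probability is $2^{-1/2}e^{-u_{ej}z_e^2/2}$. The kept points therefore form a Poisson process with intensity $e^{-uz_e^2/2}\mathsf n(du)$.

Since $\int(1-e^{-su})\,\mathsf n(du)=\sqrt{2s}$, their sum has Laplace transform $\exp(|z_e|-\sqrt{z_e^2+2s})$. This is the law (4), and the sums are independent across $e$ given $x$. ∎

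The matrix $\Omega$ has infinite mean. Nevertheless, it leaves each fixed direction mostly unobserved.

**Lemma 8 (Mean resolvent).** If $J\preceq\alpha I$, then
$$\mathbb E(I+\Omega)^{-1}\succeq(1-8\alpha-32\alpha^2\log d)\,I.$$

*Proof.* Reparametrise the points by $s=(2u)^{-1/2}/|a_e|$. Then $\Omega=\sum_{(s,e)}s^{-2}\theta_e\theta_e^\top$, and the points with label $e$ have constant rate $\lambda_e=\sqrt{8/\pi}\,|a_e|$. Thus
$$\bar J:=\sum_e\lambda_e\theta_e\theta_e^\top\preceq\beta I,\qquad\beta=2\alpha.$$

Let $\Pi_{s,t}$ be the product of the projections $I-\theta_e\theta_e^\top$ over the points in $(s,t)$, with points of larger coordinate acting first. It is a contraction, and $\mathbb E\Pi_{s,t}=e^{-(t-s)\bar J}$. For a fixed vector $y$, it follows that
$$\mathbb E|(\Pi_{s,t}-I)y|^2\le2y^\top(I-\mathbb E\Pi_{s,t})y\le2(t-s)\beta|y|^2.\tag{9}$$

Fix a unit vector $v_0$. We bound the expectation of
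$$1-v_0^\top(I+\Omega)^{-1}v_0=\min_v\big\{|v-v_0|^2+v^\top\Omega v\big\}\le1.$$
There is a point in $(0,1/d]$ with probability at most $\operatorname{tr}\bar J/d\le\beta$, and on that event we use the bound $1$. Otherwise we test with $v=\Pi_{1/d,1}v_0$. By (9), $\mathbb E|v-v_0|^2\le2\beta$. The points with $s>1$ are independent of $v$, and they contribute at most $\beta\int_1^\infty s^{-2}ds=\beta$.

For the points in $(1/d,1)$, put $y_s=\Pi_{s,1}v_0$ and $G_s=\Pi_{1/d,s}-I$. These are independent. By the Mecke formula, the expected contribution of these points is
$$\int_{1/d}^1s^{-2}\sum_e\lambda_e\,\mathbb E\big(\theta_e^\top(I+G_s)(I-\theta_e\theta_e^\top)y_s\big)^2\,ds.$$
The quantity being squared equals $\theta_e^\top G_sy_s-(\theta_e^\top G_s\theta_e)(\theta_e^\top y_s)$. By (9) and independence, each of these two terms has a $\lambda_e$-weighted sum of second moments at most $2s\beta^2$. The integral is therefore at most $8\beta^2\log d$.

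The total is at most $4\beta+8\beta^2\log d$. ∎

### A.2 Proof of Theorem 1

In Steps 1 and 2, assume $H=I$ and $J\preceq\alpha I$ with $\alpha\le1/(512\sqrt\Lambda)$. Lemma 8 then gives $\mathbb E(I+\Omega)^{-1}\succeq\frac12I$.

**Step 1 (A difference of means survives the observation).** Put $G=(I+\Omega)^{-1}$. The gradient of a potential has mean zero under its own law. With (8), this gives
$$m^\pi=h-\mathbb E_\pi\nabla g,\qquad m^\pi(S)=G\big(h+\mathsf b-\mathbb E_{\pi(\cdot\mid S)}\nabla g\big).$$

Let $x\sim\mu$, and condition on the Poisson points $\mathcal P$. Let $\nu_{\mathcal P}$ be the resulting average of $\pi(\cdot\mid S)$. The points are independent of $x$, so $\nu_{\mathcal P}$ is the image of $\mu$ under a kernel that preserves $\pi$. Hence $\mathrm{KL}(\nu_{\mathcal P}\|\pi)\le\mathrm{KL}(\mu\|\pi)$.

We also have $\mathbb E_\mu[m^\mu(S)\mid\mathcal P]=m^\mu$ and $\mathbb E_\mu[\mathsf b\mid\mathcal P]=\Omega m^\mu$. Therefore
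$$\mathbb E_\mu[m^\mu(S)-m^\pi(S)\mid\mathcal P]=G\big(m^\mu-m^\pi+\mathbb E_{\nu_{\mathcal P}}\nabla g-\mathbb E_\pi\nabla g\big).$$
Average over $\mathcal P$, and use $\mathbb EG\succeq\frac12I$, $\|G\|\le1$ and Lemma 6(b). After squaring, we get
$$|m^\mu-m^\pi|^2\le8\,\mathbb E_\mu|m^\mu(S)-m^\pi(S)|^2+256\,\alpha\,\mathrm{KL}(\mu\|\pi).\tag{10}$$

**Step 2 (From means to entropy).** Take $Y_t$ independent of $S$ given $x$. The law $\pi(\cdot\mid Y_t)$ has the same $g$ and has quadratic part $(1+t)I$. Rescaling $x$ by $\sqrt{1+t}$ restores $H=I$ and replaces $\alpha$ by $\alpha/\sqrt{1+t}$.

Apply (10) to $\mu(\cdot\mid Y_t)$ and $\pi(\cdot\mid Y_t)$, undo the scaling, and average. Since $\mathcal R(\mu,\pi;Y_t)\le\mathrm{KL}(\mu\|\pi)$,
$$\mathbb E_\mu|m^\mu(Y_t)-m^\pi(Y_t)|^2\le8\,\mathbb E_\mu|m^\mu(Y_t,S)-m^\pi(Y_t,S)|^2+\frac{256\,\alpha}{(1+t)^{3/2}}\,\mathrm{KL}(\mu\|\pi).$$
Integrate over $t$ and divide by two. Apply (F2) on the left, and apply it conditionally on $S$ on the right. The second moments are finite because $\pi$ is strongly log-concave and the relative entropy is finite. The result is
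$$\mathrm{KL}(\mu\|\pi)\le8\,\mathcal R(\mu,\pi;S)+256\,\alpha\,\mathrm{KL}(\mu\|\pi),$$
and so
$$\mathcal R(\mu,\pi;S)\ge\tfrac1{16}\,\mathrm{KL}(\mu\|\pi).\tag{11}$$

**Step 3 (General targets).** Choose coordinates with $M=I$. The law $\pi(\cdot\mid Y_t)$ has quadratic part $H_t=H+tI$, where $tI\preceq H_t\preceq(1+t)I$. After whitening by $H_t$, its rows have norms at least $\sigma_e/\sqrt{1+t}$. Its matrix $J$ is thus at most $t^{-1}\sqrt{1+t}\,I$.

For $t=C\Lambda$, inequality (11) therefore applies to $\pi(\cdot\mid Y_t)$. By Lemma 7 and data processing,
$$\mathcal R(\mu,\pi;w)\ge\mathcal R(\mu,\pi;(Y_t,S))\ge\tfrac1{16}\mathcal R(\mu,\pi;Y_t)\ge\tfrac1{16}\mathcal R(\mu,\pi_K;Y_t).$$
The last inequality holds because $\mu(\cdot\mid Y_t)$ is carried by $K$. By (F1), the right side is at least
$$\frac{\mathrm{KL}(\mu\|\pi_K)}{16\,(1+tC^M_{\rm LS}(\pi_K))}.$$

Given $w$, Step 2 of Algorithm 1 is an Ornstein–Uhlenbeck transition, possibly composed with the reflection about $m_w$. It contracts relative entropy to $\pi(\cdot\mid w)$ by the factor $r^2$. The chain rule gives
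$$\mathrm{KL}(\mu P_\delta\|\pi)\le\mathrm{KL}(\mu\|\pi)-(1-r^2)\,\mathcal R(\mu,\pi;w),$$
which proves (5). If $H\succ0$, strong convexity gives $C^M_{\rm LS}(\pi)\le\kappa$. Taking $K=\mathbb R^d$ proves (6).

**Step 4 (A deterministic start).** Keep $M=I$. For $|z'|\ge|z|$, formula (4) gives $p(\cdot\mid z')\le e^{|z'|-|z|}p(\cdot\mid z)$. The output of $P$ depends on $x$ only through $w$, so
$$d_{\rm TV}(P(x,\cdot),P(x_0,\cdot))\le\sum_e|z_e(x)-z_e(x_0)|\le d\,|x-x_0|.$$
Let $\mu_0$ be uniform on the ball of radius $\varepsilon/(2d)$ about $x_0$. Then $d_{\rm TV}(\mu_0P^N,P^N(x_0,\cdot))\le\varepsilon/2$ for $N\ge1$. Also $\mathbb E_{\mu_0}U\le U(x_0)+1$.

Suppose $\operatorname{Cov}\pi\preceq\lambda I$ with $\lambda\ge1$. The Gaussian maximum-entropy bound gives $\log\int e^{-U}\le\frac d2\log(2\pi e\lambda)-\min U$. Hence
$$\mathrm{KL}(\mu_0\|\pi)\le U(x_0)-\min U+Cd\log(2\lambda d/\varepsilon).\tag{12}$$
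This step has not used $H\succ0$ so far. When $H\succ0$, take $\lambda=\kappa$, and conclude with (6) and Pinsker's inequality. ∎

### A.3 Proof of Proposition 2

Let $u=\mathbf 1/\sqrt d$ and $b=\sqrt{12\log d}$, and take
$$H=I-(1-1/d)uu^\top,\qquad h=bH\mathbf 1+\mathbf 1.$$
The argument for (3) gives $1\le\sigma_e^{-1}\le2$. Hence $H+I\preceq M\preceq H+2I$, and $d\le\kappa\le3d$.

The density of $\pi$ with respect to $\gamma=\mathcal N(b\mathbf 1,H^{-1})$ is proportional to $\exp(-2\sum_i(x_i)_-)$. Each coordinate of $\gamma$ has variance at most $2$, so $\gamma$ gives the positive orthant mass at least $1-d^{-2}$. Thus $\pi\le2\gamma$ everywhere, and $\pi\ge\gamma$ on the orthant. It follows that $\operatorname{Var}_\pi(u\cdot x)\ge cd$ and $\mathbb E_\pi|x_1|\le C\sqrt{\log d}$.

The Dirichlet form of $P$ at the function $u\cdot x$ is
$$\mathbb E\,u^\top H_w^{-1}u\le\frac1d\sum_i\mathbb E\frac1{w_i}=1+\mathbb E_\pi|x_1|.$$
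This bounds the spectral gap. Linearising an entropy contraction at $\pi$ shows that its rate is at most twice the gap. ∎

### A.4 Proof of Theorem 3

Take $M=I$, and let $F=\{e:\sigma_e\ge\sigma_0\}$. By (7),
$$I\preceq5H+\sum_{e\in F}\sigma_e\theta_e\theta_e^\top.\tag{13}$$
Let $\nu\propto e^{u\cdot x}\pi$ be any integrable tilt with $\max_e|z_e(m^\nu)|\le R+2$. It satisfies Assumption 1 with the same $M$. Steps 1 and 2 show that
$$\operatorname{Cov}\nu\preceq\Gamma_0I,\qquad\Gamma_0=\exp(CR^2/\sigma_0^2).\tag{14}$$
In these two steps, $U$ and $\mathbb E$ refer to $\nu$.

**Step 1 (Each kink is usually within reach).** By Prékopa's theorem, $z_e$ has density $e^{-|z|-V(z)}$ with $V$ convex. On at least one of the two half-lines, $V$ is non-decreasing in $|z|$. On that half-line, the conditional law of $|z_e|$ is stochastically dominated by a standard exponential. Thus $\mathbb E(z_e)_+\le1$ or $\mathbb E(z_e)_-\le1$, and
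$$\mathbb E|z_e|\le|\mathbb Ez_e|+2\le5R.\tag{15}$$
It suffices to prove (14) for sufficiently fine mollifications. We may therefore assume that $U$ is smooth, that $\varrho$ is supported in $[-\sigma_0,\sigma_0]$, and that $\mathbb E|z_e|\le6R$.

Write $U(x+v)-U(x)=\square_vU(x)+[U(x)-U(x-v)]$. The first term is non-negative, and it has mean at most $5|v|^2$ by Lemma 6(a). The exponential of the second term has mean one. So
$$\mathbb E[U(x+v)-U(x)]_+\le5|v|^2+1.$$
By Markov's inequality, there are $T=CR/\sigma_0$ and $b=CT^2$ such that, for each $e\in F$, the set
$$\mathcal G_e=\big\{x:\ |z_e(x)|\le T\sigma_e,\ \ U(x\pm(T+1)\theta_e)\le U(x)+b\big\}$$
has probability at least $1-1/(20\Psi)$.

**Step 2 (The covariance bound).** Let $\lambda=\|\operatorname{Cov}\nu\|_{\rm op}$, and let $\mathcal L\phi=\operatorname{tr}\nabla^2\phi-\nabla U\cdot\nabla\phi$. For $\phi\in C_c^\infty$, put $v=\nabla\phi$, $v_e=\theta_e\cdot v$ and $\mathcal Q=\mathbb E(\mathcal L\phi)^2$. Bochner's formula reads
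$$\mathcal Q=\mathbb E\|\nabla v\|_{\rm HS}^2+\mathbb E\,v^\top Hv+2\sum_e\sigma_e\,\mathbb E\big[\varrho_e(z_e/\sigma_e)\,v_e^2\big].\tag{16}$$
Here $\varrho_e(s)=\sigma_e\varrho(\sigma_es)$, which is a probability density on $[-1,1]$ when $e\in F$. By (F3), $\mathbb E|v|^2\le\Psi\lambda\mathcal Q$.

Fix $e\in F$ and a line parallel to $\theta_e$, parametrised by $t=z_e/\sigma_e$. Let $q(t)$ be the density of $\nu$ along this line. If the point $t$ lies in $\mathcal G_e$, convexity of $U$ gives $q\ge e^{-b}q(t)$ between $t$ and any $s\in[-1,1]$. Consequently
$$q(t)v_e(t)^2\le2e^b\Big(q(s)v_e(s)^2+(T+1)\int q\,(v_e')^2\Big).$$
Average over $s\sim\varrho_e$. Then integrate over the admissible $t\in[-T,T]$ and over all parallel lines. Summing with weights $\sigma_e$, and using $J\preceq I$ and (16), gives
$$\sum_{e\in F}\sigma_e\,\mathbb E[v_e^2\mathbf 1_{\mathcal G_e}]\le4T(T+1)e^b\,\mathcal Q.$$

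Cauchy–Schwarz gives $(\mathbb Ev_e)^2\le2\mathbb E[v_e^2\mathbf 1_{\mathcal G_e}]+\mathbb Ev_e^2/(10\Psi)$. With (13), we obtain
$$|\mathbb Ev|^2\le\big(5+8T(T+1)e^b+\lambda/10\big)\,\mathcal Q.$$

The operator $\mathcal L$ is essentially self-adjoint on $C_c^\infty$, and its kernel consists of the constants. So $\mathcal LC_c^\infty$ is dense among the mean-zero functions of $L^2(\nu)$. Let $\theta$ be a top unit eigenvector of $\operatorname{Cov}\nu$, and let $-\mathcal L\phi$ tend to $\theta\cdot(x-m^\nu)$. Then
$$\mathcal Q\to\lambda,\qquad\mathbb Ev=-\mathbb E[(x-m^\nu)\mathcal L\phi]\to\lambda\theta.$$
Hence $\lambda\le5+8T(T+1)e^b+\lambda/10$, which proves (14). The case $\nu=\pi$ is the first claim of the theorem.

**Step 3 (Sub-Gaussianity on the box).** Let $\Phi$ be the Legendre transform of $u\mapsto\log\mathbb E_\pi e^{u\cdot x}$. Because $\pi$ is log-concave with full support, its integrable tilts form a regular exponential family whose means cover $\mathbb R^d$. Thus $\nabla^2\Phi(m)$ is the inverse covariance of the tilt with mean $m$. Both $\Phi$ and $\nabla\Phi$ vanish at $m^\pi$.

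Let $m\in K_B$. For $0\le s\le1/B$, the point $m^\pi+s(m-m^\pi)$ has all $|z_e|\le R+2$. Use (14) on this part of the segment and convexity of $\Phi$ on the rest. Taylor's formula gives
$$\Phi(m)\ge\frac{|m-m^\pi|^2}{\Gamma_0}\int_0^{1/B}(1-s)\,ds\ge\frac{|m-m^\pi|^2}{2B\Gamma_0}.$$

Every $\mu$ carried by $K_B$ with finite relative entropy therefore satisfies
$$\mathrm{KL}(\mu\|\pi_{K_B})\ge\mathrm{KL}(\mu\|\pi)-\log2\ge\Phi(m^\mu)-\log2\ge\frac{|m^\mu-m^\pi|^2}{2B\Gamma_0}-\log2.$$
By the Gibbs variational principle, $\mathbb E_{\pi_{K_B}}e^{u\cdot(x-m^\pi)}\le2e^{B\Gamma_0|u|^2/2}$ for all $u$. After centring, the log-concave measure $\pi_{K_B}$ satisfies the hypothesis of (F4) with $s^2=CB\Gamma_0$. ∎

### A.5 Proofs of Theorems 4 and 5

Rescale so that $\rho=1$, and absorb $\varsigma$ into $A$ and $y$. From now on, constants may depend on the parameters allowed for $C_*$. In deblurring, $d=n^2$. In both models, $k\le Cd$.

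**Step 1 (Reduction to confinement).** Suppose that (7) holds with constants $R$ and $\sigma_0$. Suppose also that $B\ge R+1$ and $p_0\le\frac12$ satisfy
$$\pi(K_B^c)\le p_0,\qquad P(x,K_B^c)\le p_0\quad\text{for all }x\in K_B.\tag{17}$$
Let $\mu_0$ be as in Step 4 of §A.2, centred at the stated starting point. In both applications that point lies in $K_R$, so $\mu_0$ is carried by $K_B$. Define
$$\mu_{j+1}=(\mu_jP)(\cdot\mid K_B),\qquad\mathcal H_j=\mathrm{KL}(\mu_j\|\pi).$$
Both starting points have $U(x_0)-\min U\le Cd$. By (12) and Theorem 3, $\mathcal H_0\le Cd\log(d/\varepsilon)$.

Theorems 1 and 3 give $\mathrm{KL}(\mu_jP\|\pi)\le(1-\gamma)\mathcal H_j+2p_0$, with $\gamma=c/(B\Lambda)$. Split $\mu_jP$ over $K_B$ and its complement. The binary entropy of this split is at most $2\sqrt{p_0}$, so
$$(1-p_0)\mathcal H_{j+1}\le(1-\gamma)\mathcal H_j+4\sqrt{p_0}.$$
If $Np_0\le\frac12$, iteration and Pinsker's inequality give
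$$d_{\rm TV}(P^N(x_0,\cdot),\pi)\le\frac\varepsilon2+Np_0+\big(e^{-\gamma N}\mathcal H_0+4N\sqrt{p_0}\big)^{1/2}.\tag{18}$$
The left side is non-increasing in $N$, so it is enough to bound it at one value of $N$.

We now reduce (17) to a bound on $m_w$. By (15) and log-concavity, $\pi(K_B^c)\le Cde^{-cB}$. For $x\in K_B$, the hitting-time description of (4) gives
$$\mathbb P\big(w_e<1/(2B)\big)\le e^{-B/4},\qquad\mathbb P(w_e>t)\le t^{-1/2}.\tag{19}$$
Given $w$, the variable $z_e(x')$ is Gaussian with mean $z_e(m_w)$ and variance at most $1/w_e$. Therefore
$$P(x,K_B^c)\le Cde^{-B/16}+\mathbb P\Big(\min_ew_e\ge\frac1{2B},\ \ \|m_w\|_\infty>\frac B4\Big).\tag{20}$$

**Step 2 (Inpainting).** Here $H_w$ is $\operatorname{diag}(q)$ plus a weighted graph Laplacian. Its inverse has non-negative entries, and $H_w^{-1}q=\mathbf 1$. Each coordinate of $m_w$ is thus a convex combination of the data. The same is true of $m^\pi=\mathbb Em_w$. So the first condition in (7) holds with a constant $R$ for which $y\in K_R$. The last term in (20) vanishes for large $B$.

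Take $\sigma_0=1/(2\Delta)$. If $\sigma_e<\sigma_0$, then (3) shows that each endpoint $i$ of $e$ has $q_i>\Delta^2$. It follows that $\sigma_e^{-1}\le2q_i/\Delta$ for each endpoint. Since $(x_i-x_j)^2\le2x_i^2+2x_j^2$, the second condition in (7) holds.

Thus (17) holds with $p_0=Cde^{-cB}$. Choose $B=C_1\log(d/\varepsilon)$ and $N=\lceil CB\Lambda\log(d/\varepsilon)\rceil$. For large $C_1$, the right side of (18) is at most $\varepsilon$. This proves Theorem 5.

**Step 3 (Two tools for deblurring).** The diagonal of $H=A^\top A+\eta I$ is bounded. By (3), all $\sigma_e$ exceed a constant $\sigma_0$, so the second condition in (7) holds.

The first tool is Fourier analysis. The symbol $\hat A$ is a trigonometric polynomial that does not vanish at the origin. Hence $A^\top A+D^\top D\succeq cI$, and the zero set of $\hat A$ has measure zero. For each $\tau>0$ there is therefore $s_\tau>0$ such that, for all large $n$, at most $\tau n^2$ discrete frequencies have $|\hat A|\le s_\tau$. Splitting the frequencies at this level gives, for $B\ge1$ and every pixel $o$,
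$$|u|^2\le\tau\|u\|_1^2+s_\tau^{-2}|Au|^2,\qquad\Big[\Big(A^\top A+\frac{D^\top D}{2B}\Big)^{-1}\Big]_{oo}\le s_\tau^{-2}+C\tau B.\tag{21}$$
In Steps 4 and 5, constants do not depend on $\tau$ until $\tau$ has been fixed.

The second tool is a slowly varying weight. Let $|i-j|$ be graph distance on the torus, and let $\ell\ge1$. Suppose $\chi>0$ satisfies $|\log\chi_i-\log\chi_j|\le|i-j|/\ell$, and regard $\chi$ as a diagonal matrix. Then
$$\|\chi^{\pm1}A\chi^{\mp1}-A\|\le C/\ell,\qquad\big|\langle\chi u,T\chi u\rangle-\langle\chi^2u,Tu\rangle\big|\le C\ell^{-2}|\chi u|^2.\tag{22}$$
The first bound holds because the kernel has finite support. The second holds for every symmetric $T$ of bounded range whose entries $T_{ij}$ are bounded wherever $\chi_i\ne\chi_j$. Indeed, the difference equals $-\frac12\sum_{i,j}T_{ij}(\chi_i-\chi_j)^2u_iu_j$.

**Step 4 (The posterior mean is bounded).** For a centre $o$, put
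$$\chi_i=e^{-|i-o|/\ell},\qquad Z=\sum_i\chi_i^2\le C\ell^2,\qquad V(\ell)=\max_oZ^{-1}\,\mathbb E_\pi\|\chi^2x\|_1.$$
Let $u=\chi x$. Fix an orientation of the edges, and let
$$\mathcal E=\mathbb E_\pi\Big[|Au|^2+\sum_{ij}\chi_i^2|x_i-x_j|\Big].$$

Integration by parts gives $\mathbb E_\pi\langle\chi^2x,\nabla U\rangle=Z$. The ridge contributes a non-negative term. By (22) and the slow variation of $\chi$, the other terms satisfy
$$\begin{aligned}
\langle\chi^2x,A^\top Ax\rangle&\ge|Au|^2-C\ell^{-2}|u|^2,\\
|\langle A\chi^2x,y\rangle|&\le C\sqrt Z\,\big(|Au|+|u|/\ell\big),\\
\langle\chi^2x,\nabla g\rangle&\ge\sum_{ij}\chi_i^2|x_i-x_j|-C\ell^{-1}\|\chi^2x\|_1.
\end{aligned}$$
Hence
$$\mathcal E\le C\big(Z+\ell^{-2}\mathbb E_\pi|u|^2+ZV/\ell\big).\tag{23}$$

Because the kernel has non-zero sum, $|x_i|$ is at most $C|(Ax)_i|$ plus $C$ times the sum of $|(Dx)_e|$ over edges within bounded distance of $i$. With (22), this gives
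$$\mathbb E_\pi\|\chi^2x\|_1\le C\big(Z+\mathcal E+\ell^{-2}\mathbb E_\pi|u|^2\big).\tag{24}$$

To bound $\mathbb E_\pi|u|^2$, take a maximal $\ell$-separated set of centres $o'$. Then
$$\chi_i\le C\sum_{o'}e^{-|o-o'|/\ell}\,e^{-2|i-o'|/\ell},\qquad\sum_{o'}e^{-|o-o'|/\ell}\le C.$$
It follows that $\mathbb E_\pi\|u\|_1\le CZV$. Borell's moment inequality for seminorms of log-concave vectors gives $\mathbb E_\pi\|u\|_1^2\le CZ^2V^2$. By (21),
$$\mathbb E_\pi|u|^2\le C\tau Z^2V^2+s_\tau^{-2}\mathcal E.$$

Insert this into (23) and (24). For $\ell\ge\ell_\tau:=C(1+s_\tau^{-1})$, the terms $(s_\tau\ell)^{-2}\mathcal E$ and $V/\ell$ can be absorbed. Maximising over $o$ gives
$$V(\ell)\le C_2\big(1+\tau Z\ell^{-2}\,V(\ell)^2\big),\qquad\ell\ge\ell_\tau.$$

Since $Z\le C\ell^2$, we can fix $\tau$ so small that this inequality excludes $V(\ell)=2C_2$. For fixed $n$, the function $V$ is continuous and bounded, and $Z\ell^{-2}\to0$ as $\ell\to\infty$. So $V(\ell)<2C_2$ for large $\ell$, and by continuity for all $\ell\ge\ell_\tau$. Taking $\ell=\ell_\tau$ gives $\mathbb E_\pi|x_o|\le C\ell_\tau^2$ at every pixel. Thus (7) holds with $R$ independent of $n$.

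**Step 5 (The chain stays in the box).** Start from any $x\in K_B$. Call an edge *heavy* if $w_e>2^{16}$, and *light* otherwise. By (19), edges are heavy independently, each with probability at most $2^{-8}$. The probability that some self-avoiding path of length $j\ge\sqrt B$ has at least $j/2$ heavy edges is at most
$$n^2\sum_{j\ge\sqrt B}4^j\,2^j\,2^{-4j}\le2n^2\,2^{-\sqrt B}.$$
Assume that no such path exists and that $\min_ew_e\ge1/(2B)$. Then
$$H_w\succeq A^\top A+\frac{D^\top D}{2B}\succeq\frac cB\,I.$$

Fix a pixel $o$, and let $t(i)$ be the least number of light edges on a path from $o$ to $i$. Then $t(i)\ge(|i-o|-\sqrt B)/2$. Put $\chi_i=e^{t(i)/\ell}$, where $\ell=C_3\sqrt B$ and $C_3$ is a large constant. This weight is constant across heavy edges, so (22) applies to $T=H_w$. In two dimensions we also have
$$\sum_i\chi_i^{-2}\le C\ell^2\le CB.$$

Let $u$ be the column of $H_w^{-1}$ with index $o$. Then $\langle\chi^2u,H_wu\rangle=u_o$. For large $C_3$, the error term in (22) is at most $\frac12\langle\chi u,H_w\chi u\rangle$. Therefore
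$$\langle\chi u,H_w\chi u\rangle\le2u_o,\qquad|\chi Au|\le|A\chi u|+C|\chi u|/\ell\le C\sqrt{u_o}.$$
Since $m_w=H_w^{-1}A^\top y$, the second bound in (21) gives
$$|(m_w)_o|=|\langle\chi Au,\chi^{-1}y\rangle|\le C\sqrt{Bu_o}\le C\sqrt{Bs_\tau^{-2}+\tau B^2}.$$
Choose $\tau$ small, and then $B$ larger than a constant. The right side is then at most $B/4$ for every $o$.

By (20), condition (17) holds with $p_0=Cn^2e^{-c\sqrt B}$. Take $B=C_1\log^2(n/\varepsilon)$ and $N=\lceil CB\Lambda\log(n/\varepsilon)\rceil$. For large $C_1$, the right side of (18) is at most $\varepsilon$. This proves Theorem 4. ∎
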